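\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{hyperref}
\hypersetup{colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue}

\numberwithin{equation}{section}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{A Short Consistency Proof\\[1mm] for Neural Random Forests}}}
\medskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
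\noindent A neural random forest is a sparse network whose connections are read off an ensemble of regression trees and whose weights are fitted by least squares. Biau, Scornet, and Welbl showed that it is consistent, whether the trees are fitted separately or jointly. We give a short and self-contained proof of their theorem. The trees are handled by a compactness argument and a telescoping sum, and the networks by a single rounding step. Two of the three original growth conditions turn out to be unnecessary. We also show by an example that the assumption on the regression function must be understood to include degenerate cells.
\end{abstract}

\section{Introduction}

Regression trees \citep{BrFrOlSt84} and random forests \citep{Br01} are easy to run and hard to analyze, because each cut depends on the data and on the cuts made before it. A tree can also be written as a network with two hidden layers, one for the cuts and one for the leaves \citep{Se90}. The neural random forests of \citet{BiScWe19} retain the connections of these networks, smooth their activation functions, and refit their weights. The main result of that article, its Theorem 4.1, is the consistency of the two estimates obtained in this way.

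The delicate point is to show that the regression function is nearly constant on a typical cell. For this, \citet{BiScWe19} omit the proof and refer to the arguments of \citet{ScBiVe15}. These consist in studying an auxiliary tree grown with the population criterion, proving that the empirical criterion is stochastically equicontinuous, and deducing that the cuts of the two trees are close. \citet{ElMa22} also compare two trees, for essentially the same class of functions. The rest of the original proof comprises five successive covering number bounds and a quantitative comparison between the smooth network and the whole tree. We know of no other proof of the theorem.

A second line of work measures how much the error falls from one level of the tree to the next. The idea goes back at least to \citet{KeMa99}. It is used by \citet{KlTi24} for additive models, and by \citet{ChVoFaLv22}, \citet{MaWa23}, and \citet{BlHiMaMe23} under a \emph{sufficient impurity decrease} condition, which asks that in every cell some cut remove a fixed fraction of the variance. Neither assumption follows from those of \citet{BiScWe19}, which allow interactions and, in dimension one, every continuous function.

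Our objective is to prove the theorem directly, borrowing this level-by-level accounting. Three observations keep the proof short. First, compactness gives sufficient impurity decrease \emph{up to an additive $\varepsilon$}, and this is enough. No auxiliary tree is needed, and we never have to locate a cut. Second, the network only has to imitate a fixed number of levels of one tree. This is a matter of dominated convergence, and it serves both estimates at once. Third, the estimation error can be bounded by rounding the whole network once and counting the outcomes. The only outside tool is the textbook maximal inequality \eqref{max}.

Section 2 recalls the estimates. In Section 3 we state the theorem and reduce it to three propositions. Section 4 contains their proofs, followed by an example that concerns the meaning of the hypothesis and is not used in the proof.

\section{Trees and neural forests}

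Let $(\bX,Y)$ take its values in $[0,1]^d\times\mathbb R$, and let $r(\bx)=\E[Y\,|\,\bX=\bx]$. We observe $n$ independent copies $(\bX_i,Y_i)$ of this pair. We write $\mu$ for the distribution of $\bX$ and $\|\cdot\|$ for the norm of $L^2(\mu)$. The dimension $d$ and the number $M$ of trees are fixed.

\subsection{The trees}

Each tree is grown on $a_n$ observations, drawn without replacement and independently of their values, and has $K_n$ leaves, where $2\le K_n\le a_n\le n$. A cut $(j,\alpha)$ divides a cell $A$ into $A_L=\{\bx\in A:x^{(j)}<\alpha\}$ and $A_R=A\setminus A_L$. To split $A$, one draws a fresh uniform subset $\mathscr M_{\rm try}$ of $\{1,\dots,d\}$ of size $m_{\rm try}\ge1$. Among the cuts with $j\in\mathscr M_{\rm try}$, one selects a cut that most reduces the within-cell sum of squares of the subsampled responses (the CART criterion), and places it halfway between two consecutive observations.

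As in Algorithm 1 of \citet{ScBiVe15}, on which the original proof relies, cells are processed level by level from the root $[0,1]^d$, and a cell with a single observation passes unchanged to the next level. Growth ends as soon as there are $K_n$ leaves.

\subsection{The networks}

Let $\gamma_1,\gamma_2>0$ be parameters, which may depend on $n$. Every inner node $u$ of the forest, with cut $(j_u,\alpha_u)$, and every leaf $v$ carry the neurons
\[
\varphi_u(\bx)=\tanh\big(\gamma_1(w_ux^{(j_u)}+\beta_u)\big),\qquad
\psi_v=\tanh\Big(\gamma_2\Big(\sum_u w_{uv}\varphi_u+\beta_v\Big)\Big),
\]
where $w_{uv}=0$ unless $u$ is an ancestor of $v$. Given $C>0$, we let $\mathscr N_n$ be the random class of functions $f=c_0+\sum_vc_v\psi_v$ such that
\begin{equation}
\label{constraint}
\max_{u,v}|w_{uv}|+\max_v|\beta_v|+\sum_v|c_v|+|c_0|\le CK_n.
\end{equation}
The first-layer parameters $w_u$ and $\beta_u$ are unrestricted.

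\textbf{Joint training.} The estimate $s_{M,n}$ minimizes
\[
J_n(f)=\frac1n\sum_{i=1}^n\big(Y_i-f(\bX_i)\big)^2
\]
over $\mathscr N_n$, with $C$ equal to a constant $C_2$. Since the minimum may not be attained, we accept any measurable choice that comes within $\rho_n$ of the infimum, for a deterministic sequence $\rho_n\to0$.

\textbf{Independent training.} The same procedure is applied to each tree alone, with $C$ equal to a constant $C_1$. The estimate $r_{M,n}$ is the average of the $M$ results.

\section{Some theory}

\subsection{Consistency}

The following class is that of \citet[Definition 4.1]{BiScWe19}.

\begin{defi}
\label{class}
A continuous function $f:[0,1]^d\to\mathbb R$ belongs to $\mathscr F$ if it is constant on every hyperrectangle $\prod_{j}[a_j,b_j]\subseteq[0,1]^d$ on which its $d$ marginals
\[
x^{(j)}\mapsto\int_{\prod_{i\ne j}[a_i,b_i]}f(\bx)\prod_{i\ne j}\mathrm dx^{(i)},\qquad x^{(j)}\in[a_j,b_j],
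\]
are all constant. Sides with $a_i=b_i$ are allowed, and integration over such a side means evaluation at $a_i$.
\end{defi}

\begin{theo}[\textbf{Consistency of both estimates}]
\label{main}
Let $\bX$ be uniform on $[0,1]^d$, let $Y$ be bounded, and let $r\in\mathscr F$. Suppose that
\[
K_n\to\infty,\qquad\gamma_2\to\infty,\qquad\frac{K_n^6\log(\gamma_2K_n^5)}{n}\to0.
\]
Then, for all constants $C_1,C_2>0$ and every positive sequence $\gamma_1$,
\[
\E\|r_{M,n}-r\|^2\to0\quad\text{and}\quad\E\|s_{M,n}-r\|^2\to0.
\]
\end{theo}

The original statement assumes in addition that $\gamma_1\to\infty$, $K_n^2e^{-2\gamma_2}\to0$, and $K_n^4\gamma_2^2\log(\gamma_1)/\gamma_1\to0$. It is therefore contained in Theorem \ref{main}.

The last sentence of Definition \ref{class} makes explicit a point that the original leaves unstated. With this convention, $\mathscr F$ contains all the examples given there. Indeed, for a sum of univariate functions $f_j$, or a product of nonvanishing ones, the $j$-th marginal is an invertible affine image of $f_j$. A polynomial whose coefficients share a sign is monotone in each variable, so a constant $j$-th marginal forces it not to depend on $x^{(j)}$ on the hyperrectangle.

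There are two other ways to treat degenerate sides. One may give integrals over them the value zero. This only shrinks $\mathscr F$, and Theorem \ref{main} still applies. Or one may exclude them altogether. The original theorem would then be false, as we show in Subsection \ref{example}.

\subsection{Proof of Theorem \ref{main}}

From here to the end of Subsection \ref{prooftree}, the assumptions of the theorem are in force, and $B>0$ is a bound on $|Y|$, hence on $|r|$. The estimate $r_{M,n}$ is an average of $M$ estimates distributed as $s_{1,n}$ with $C=C_1$. By convexity of $\|\cdot\|^2$, it suffices to treat $s_{M,n}$, for arbitrary $M$ and $C$.

Let $\mathscr P_k$ be the partition formed by the first tree after $k$ complete levels, the limit on the number of leaves being ignored. It has at most $2^k$ cells. In particular, when $K_n\ge2^k$, these cells are nodes of the actual tree. Let $\bar r_A$ be the mean of $r$ over $A$, and put
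\[
t_k=\sum_{A\in\mathscr P_k}\bar r_A\ind_A.
\]
The risk $J(f)=\E(Y-f(\bX))^2$ of a fixed function $f$ equals $\|f-r\|^2+J(r)$. So the usual decomposition for least squares estimates gives, for every $L\ge1$,
\begin{align}
\|s_{M,n}-r\|^2
&\le\rho_n+2\sup_{f\in\mathscr N_n}|J_n(f)-J(f)|+\inf_{f\in\mathscr N_n}\|f-r\|^2\nonumber\\
&\le\rho_n+2\sup_{f\in\mathscr N_n}|J_n(f)-J(f)|\nonumber\\
&\qquad+2\inf_{f\in\mathscr N_n}\|f-t_L\|^2+2\|t_L-r\|^2.\label{decomposition}
\end{align}
The last three terms are the subject of the following propositions.

\begin{pro}
\label{estimation}
As $n\to\infty$, $\E\sup_{f\in\mathscr N_n}|J_n(f)-J(f)|\to0$.
\end{pro}

\begin{pro}
\label{network}
For fixed $L\ge1$ and all $n$ large enough, almost surely,
\[
\inf_{f\in\mathscr N_n}\|f-t_L\|\le2^LBe^{-2\gamma_2}.
\]
\end{pro}

\begin{pro}
\label{tree}
One has $\lim_{L\to\infty}\limsup_{n\to\infty}\E\|t_L-r\|^2=0$.
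\end{pro}

Take expectations in \eqref{decomposition}, let $n\to\infty$, and then let $L\to\infty$. This proves the theorem.\qed

\section{Some technical results}

We use the following standard inequality \citep[see, e.g.,][Chapters 2 and 3]{DeLu01}. Let $Z_1,\dots,Z_m$ be independent and identically distributed, and let $\mathscr H$ be a class of functions bounded in absolute value by $H$. Suppose that, for any points $z_1,\dots,z_m$, the class can be covered by $N$ groups such that two functions of one group differ by at most $\delta$ at every $z_i$. Then
\begin{equation}
\label{max}
\E\sup_{h\in\mathscr H}\Big|\frac1m\sum_{i=1}^mh(Z_i)-\E h(Z_1)\Big|\le2\delta+2H\sqrt{\frac{2\log(2N)}{m}}.
\end{equation}
(One symmetrizes with random signs, replaces each function by a representative of its group, and bounds the expected maximum of $2N$ sub-Gaussian variables.)

\subsection{Proof of Proposition \ref{estimation}}

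Write $K=K_n$ and $p=MK$, and take $n$ so large that $\gamma_2\ge1$. Implied constants depend only on $d,M,B$, and $C$. We enlarge $\mathscr N_n$ to a deterministic class by allowing $p$ neurons in each hidden layer, any directions $j_u$, and all connections $w_{uv}$, still subject to \eqref{constraint}. Every function in this class satisfies $|f|\le CK$.

Fix points $(\bx_i,y_i)\in[0,1]^d\times[-B,B]$, $1\le i\le n$, and set $\eta=1/(\gamma_2K^5)$. Put two networks in the same group if the numbers
\[
c_0,\quad c_v,\quad\beta_v,\quad w_{uv},\quad\varphi_u(\bx_i)
\]
all agree after being rounded down to a multiple of $\eta$. For two such networks, the sums $\sum_uw_{uv}\varphi_u(\bx_i)+\beta_v$ differ by at most $p(1+CK)\eta+\eta=O(K^2\eta)$. Since $\tanh$ is $1$-Lipschitz, the outputs $f(\bx_i)$ differ by at most
\[
(p+1)\eta+CK\gamma_2\,O(K^2\eta)=O(K^{-2}).
\]
The losses $(y_i-f(\bx_i))^2$ therefore differ by $O(1/K)$.

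We now count the groups. Each of the $(p+1)^2$ coefficients $c_0,c_v,\beta_v,w_{uv}$ has $O(K/\eta)$ rounded values. For a first-layer neuron with a given direction $j_u$, the $n$ rounded values of $\varphi_u(\bx_i)$ are determined by the position of the point $(w_u,\beta_u)$ relative to the $O(n/\eta)$ lines
\[
\gamma_1(w\,x_i^{(j_u)}+\beta)=\artanh(l\eta),\qquad1\le i\le n,\quad l\in\mathbb Z,\quad|l\eta|<1.
\]
These lines divide the $(w,\beta)$-plane into $O(n^2/\eta^2)$ vertices, edges, and regions. Thus the number of groups is at most $N$, with
\[
\log N=O\big(K^2\log(K/\eta)+K\log(n/\eta)\big)=O\big(K^2\log(\gamma_2K^5)+K\log n\big).
\]
Inequality \eqref{max}, applied to the losses with $H=(B+CK)^2$, yields
\[
\E\sup_{f\in\mathscr N_n}|J_n(f)-J(f)|=O\Bigg(\frac1K+\sqrt{\frac{K^6\log(\gamma_2K^5)+K^5\log n}{n}}\Bigg).
\]
This tends to zero by the growth assumption, which also gives $K^5=o(n^{5/6})$.\qed

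\subsection{Proof of Proposition \ref{network}}

Take $n$ so large that $K_n\ge2^L$ and $CK_n\ge1+L+2^LB$. Each $A\in\mathscr P_L$ is a node of the first tree, of some depth $\ell\le L$. Choose one leaf $v=v(A)$ contained in $A$. For each of the $\ell$ strict ancestors $u$ of $A$, set $w_{uv}=1$ if $A$ lies to the right of the cut at $u$, and $w_{uv}=-1$ otherwise. Set the other weights entering $v$ to zero, and let $\beta_v=1-\ell$. In the first layer, take $w_u=\lambda$ and $\beta_u=-\lambda\alpha_u$, with $\lambda>0$. With all unused coefficients equal to zero, the network
\[
f_\lambda=\sum_{A\in\mathscr P_L}\bar r_A\,\frac{1+\psi_{v(A)}}{2}
\]
belongs to $\mathscr N_n$, because the left-hand side of \eqref{constraint} is at most $1+L+2^LB$.

Keep $n$ fixed and let $\lambda\to\infty$. Outside the cutting hyperplanes, $\varphi_u(\bx)$ tends to the sign of $x^{(j_u)}-\alpha_u$. For $v=v(A)$, the limit of $\sum_uw_{uv}\varphi_u+\beta_v$ is then equal to $1$ on $A$ and at most $-1$ elsewhere. So the limit of $(1+\psi_{v(A)})/2$ is within $(1-\tanh\gamma_2)/2\le e^{-2\gamma_2}$ of $\ind_A$. By dominated convergence, $\lim_{\lambda\to\infty}\|f_\lambda-t_L\|\le2^LBe^{-2\gamma_2}$.\qed

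\subsection{Proof of Proposition \ref{tree}}
\label{prooftree}

For a hyperrectangle $A$, whose sides may be open or closed at either end, let
\begin{equation}
\label{q}
q(A)=\max_{|c|\le B}\E\big[(2cY-c^2)\ind_A(\bX)\big].
\end{equation}
Thus $q(A)=\mu(A)\bar r_A^2$, with $q(A)=0$ if $\mu(A)=0$. The \emph{gain} of a cut is
\[
G(A;j,\alpha)=q(A_L)+q(A_R)-q(A)\ge0,
\]
and $G^\star(A)$ denotes its supremum over all cuts of $A$.

The next lemma is the only place where $r\in\mathscr F$ is used. The link between zero gains and constant marginals comes from \citet{ScBiVe15} and \citet[Lemma 6.1]{BiScWe19}. In the earlier arguments it is applied to the limit of the cells along a branch of the population tree \citep[see][Lemma 5.2]{ElMa22}. We apply it to all cells at once.

\begin{lem}
\label{compact}
For every $\varepsilon>0$ there is $\kappa_\varepsilon<\infty$ such that, for all hyperrectangles $A$ of positive volume,
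\[
\int_A(r-\bar r_A)^2\,\mathrm d\mu\le\varepsilon\mu(A)+\kappa_\varepsilon G^\star(A).
\]
\end{lem}

\begin{proof}
Let $(U_1,\dots,U_d)$ be uniform on $[0,1]^d$. On the compact set of pairs $(\ba,\bb)$ with $0\le a_j\le b_j\le1$ for all $j$, define
\begin{gather*}
R=r\big(a_1+(b_1-a_1)U_1,\dots,a_d+(b_d-a_d)U_d\big),\\
V(\ba,\bb)=\Var R,\qquad D(\ba,\bb)=\max_j\sup_{0<t<1}\Cov(R,\ind_{U_j<t})^2.
\end{gather*}
Since $r$ is uniformly continuous, $R$ depends continuously on $(\ba,\bb)$ in the supremum norm. Hence $V$ and $D$ are continuous.

If $D=0$, then $\int_0^t(\E[R\,|\,U_j=s]-\E R)\,\mathrm ds=0$ for all $j$ and $t$. Differentiating in $t$ shows that all marginals of $r$ on $\prod_j[a_j,b_j]$ are constant, and so $V=0$ because $r\in\mathscr F$. Consequently, $D$ is bounded below by some $\delta>0$ on the compact set $\{V\ge\varepsilon\}$. As $V\le B^2$, we get $V\le\varepsilon+(B^2/\delta)D$ everywhere.

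Now let $A$ have positive volume and corners $\ba,\bb$. The integral in the lemma equals $\mu(A)V$. For $\alpha=a_j+t(b_j-a_j)$ with $0<t<1$,
\begin{equation}
\label{gain}
G(A;j,\alpha)=\mu(A)\,t(1-t)(\bar r_{A_L}-\bar r_{A_R})^2=\mu(A)\frac{\Cov(R,\ind_{U_j<t})^2}{t(1-t)}.
\end{equation}
Thus $G^\star(A)\ge\mu(A)D$, and we may take $\kappa_\varepsilon=B^2/\delta$.
\end{proof}

Define $\widehat q$ and $\widehat G$ like $q$ and $G$, with the expectation in \eqref{q} replaced by the average over the subsample of the first tree. Then $a_n\widehat G$ is the reduction in the sum of squares, which CART maximizes. Let $\Delta_n=\sup|\widehat G-G|$, the supremum being over all hyperrectangles and all cuts.

By \eqref{q}, $|\widehat q(A)-q(A)|$ is at most $2B$ times the absolute deviation of the subsample average of $Y\ind_A(\bX)$ from its mean, plus $B^2$ times that of $\ind_A(\bX)$. The subsample consists of $a_n$ independent copies of $(\bX,Y)$, and hyperrectangles pick out at most $(a_n+1)^{2d}$ subsets of $a_n$ points. Since $a_n\ge K_n\to\infty$, inequality \eqref{max} with $\delta=0$ gives
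\begin{equation}
\label{uniform}
\E\Delta_n\to0.
\end{equation}

For $A\in\mathscr P_k$, let $g(A)\ge0$ be the gain $G$ of the cut actually made in $A$. As this cut maximizes $\widehat G$ over the available directions,
\begin{equation}
\label{greedy}
g(A)\ge\sup_\alpha G(A;j,\alpha)-2\Delta_n\qquad\text{for all }j\in\mathscr M_{\rm try}.
\end{equation}
If $A$ holds a single observation, we set $g(A)=0$. Then \eqref{greedy} is true for every $j$, because $\widehat G$ vanishes for all cuts of $A$. Given the data, the subsample, and the first $k$ levels, a direction achieving $G^\star(A)$ belongs to $\mathscr M_{\rm try}$ with probability at least $1/d$. Writing $\E_k$ for the corresponding conditional expectation, we obtain
\begin{equation}
\label{step}
G^\star(A)\le d\,\E_k\,g(A)+2\Delta_n.
\end{equation}

Put $e_k=\E\|t_k-r\|^2$. Since $\|t_k-r\|^2=\|r\|^2-\sum_{A\in\mathscr P_k}q(A)$, we have
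\[
e_k-e_{k+1}=\E\sum_{A\in\mathscr P_k}g(A)\ge0.
\]
Sum Lemma \ref{compact} over the at most $2^k$ cells of $\mathscr P_k$, insert \eqref{step}, and take expectations:
\[
e_k\le\varepsilon+\kappa_\varepsilon\big(d(e_k-e_{k+1})+2^{k+1}\E\Delta_n\big).
\]
Averaging over $k=0,\dots,L-1$ and using $e_L\le e_k$ and $e_0\le B^2$, we conclude that
\[
e_L\le\varepsilon+\frac{\kappa_\varepsilon}{L}\big(dB^2+2^{L+1}\E\Delta_n\big).
\]
It remains to let $n\to\infty$, then $L\to\infty$, and finally $\varepsilon\to0$.\qed

\subsection{Why degenerate cells must be included}
\label{example}

Let $d=m_{\rm try}=3$ and $a_n=n$. Let $\bX$ be uniform and $Y=r(\bX)$, where
\[
r(\bx)=\big(x^{(1)}-\tfrac12\big)\big(x^{(2)}-\tfrac12\big)+x^{(3)}.
\]
This function is a known example of the failure of sufficient impurity decrease \citep[Proposition 13]{BlHiMaMe23}. On any hyperrectangle of positive volume its third marginal is strictly increasing. It would therefore belong to $\mathscr F$ if degenerate sides were excluded from Definition \ref{class}.

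\begin{pro}
In this model, there are sequences $K_n,\gamma_1,\gamma_2\to\infty$ that satisfy all three growth conditions of \citet{BiScWe19} and for which the mean squared errors of $r_{M,n}$ and $s_{M,n}$ both have lower limit at least $1/144$.
\end{pro}

\begin{proof}
Statements \eqref{gain}--\eqref{greedy} do not use $r\in\mathscr F$. Moreover, $\Delta_n$ is here the same for all trees and does not depend on $K_n$. Choose $K_n\to\infty$ so slowly that $K_n=O(\log n)$ and $64^{K_n}\E\Delta_n\to0$. With $\gamma_2=K_n$ and $\gamma_1=K_n^7$, the three growth conditions hold.

Consider a slab $[0,1]^2\times I$ of thickness $h$. By \eqref{gain}, cuts in the first two directions have zero gain, while a cut in the third at relative position $t$ has gain $h^3t(1-t)/4$. If $2\Delta_n<h^3/64$, then \eqref{greedy} shows that the selected cut has gain larger than $3h^3/64$. It is thus in the third direction, with $1/4<t<3/4$.

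By induction, on the event $\{2\Delta_n<64^{-K_n}\}$, every inner node of depth $k<K_n$ is a slab of thickness at least $4^{-k}$ and is cut in the third direction. This accounts for all inner nodes, so both estimates are functions of $x^{(3)}$ alone. Any such function is at squared distance at least $(1/12)^2$ from $r$. By Markov's inequality, the probability of the event tends to one.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Biau et~al.(2019)]{BiScWe19}
G.~Biau, E.~Scornet, and J.~Welbl.
Neural random forests.
\emph{Sankhy\=a A}, 81:347--386, 2019. arXiv:1604.07143, whose numbering is used here.

\bibitem[Blum et~al.(2023)]{BlHiMaMe23}
R.~Blum, M.~Hiabu, E.~Mammen, and J.T.~Meyer.
Consistency of random forest type algorithms under a probabilistic impurity decrease condition.
arXiv:2309.01460, 2023.

\bibitem[Breiman(2001)]{Br01}
L.~Breiman.
Random forests.
\emph{Machine Learning}, 45:5--32, 2001.

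\bibitem[Breiman et~al.(1984)]{BrFrOlSt84}
L.~Breiman, J.H.~Friedman, R.A.~Olshen, and C.J.~Stone.
\emph{Classification and Regression Trees}.
Wadsworth, Belmont, 1984.

\bibitem[Chi et~al.(2022)]{ChVoFaLv22}
C.-M.~Chi, P.~Vossler, Y.~Fan, and J.~Lv.
Asymptotic properties of high-dimensional random forests.
\emph{The Annals of Statistics}, 50:3415--3438, 2022.

\bibitem[Devroye and Lugosi(2001)]{DeLu01}
L.~Devroye and G.~Lugosi.
\emph{Combinatorial Methods in Density Estimation}.
Springer, New York, 2001.

\bibitem[Elie-Dit-Cosaque and Maume-Deschamps(2022)]{ElMa22}
K.~Elie-Dit-Cosaque and V.~Maume-Deschamps.
Random forest estimation of conditional distribution functions and conditional quantiles.
\emph{Electronic Journal of Statistics}, 16:6553--6583, 2022. arXiv:2006.06998, whose numbering is used here.

\bibitem[Kearns and Mansour(1999)]{KeMa99}
M.~Kearns and Y.~Mansour.
On the boosting ability of top-down decision tree learning algorithms.
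\emph{Journal of Computer and System Sciences}, 58:109--128, 1999.

\bibitem[Klusowski and Tian(2024)]{KlTi24}
J.M.~Klusowski and P.M.~Tian.
Large scale prediction with decision trees.
\emph{Journal of the American Statistical Association}, 119:525--537, 2024.

\bibitem[Mazumder and Wang(2023)]{MaWa23}
R.~Mazumder and H.~Wang.
On the convergence of CART under sufficient impurity decrease condition.
In \emph{Advances in Neural Information Processing Systems}, volume 36, 2023.

\bibitem[Scornet et~al.(2015)]{ScBiVe15}
E.~Scornet, G.~Biau, and J.-P.~Vert.
Consistency of random forests.
\emph{The Annals of Statistics}, 43:1716--1741, 2015.

\bibitem[Sethi(1990)]{Se90}
I.K.~Sethi.
Entropy nets: From decision trees to neural networks.
\emph{Proceedings of the IEEE}, 78:1605--1613, 1990.

\end{thebibliography}

\end{document}
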